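# How Much Can a Radial Line Search Help? Sharp Worst-Case Bounds for RAPID

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAPID algorithms of Zhang and Saligrama follow each accelerated proximal gradient step with a search over scalar multiples of the iterate, governed by a proximal parameter $\lambda_\theta$. We prove matching upper and lower bounds for both variants. Let $L$ be the smoothness constant, $R$ the initial distance to a minimizer, and $\lambda=L\lambda_\theta$. For $\lambda\le1$, the worst-case error of RAPID-II after $T$ iterations is, up to constant factors, $LR^2T^{-2}\exp(\Theta(\lambda^2T))$. This variant, the faster one in experiments, is therefore accelerated if and only if $\lambda=O(T^{-1/2})$. With the parameter values of the original paper, its error can be exponentially large on least squares with two bound constraints. For RAPID-I and every $\lambda$, the worst case is at least that of FISTA and agrees with it up to a factor $1+O(1/T)$.

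## 1 Introduction

Accelerated proximal gradient (APG) methods such as FISTA [1] address the problem
$$\min_{\mathbf x\in\mathcal X} f(\mathbf x)=f_1(\mathbf x)+f_2(\mathbf x).\tag{1}$$
Here $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $f_1$ is convex with $L$-Lipschitz gradient on $\mathbb R^n$, and $f_2$ is closed, proper and convex. If the starting point is at distance $R$ from a minimizer, the error of FISTA after $T$ steps is at most $2LR^2/(T+1)^2$.

Zhang and Saligrama [2] insert a cheap extra step, which replaces each iterate by a better scalar multiple of itself. Their RAPID-I uses both the original and the rescaled iterates to form the momentum. Their RAPID-II uses only the rescaled ones, and is markedly faster in their experiments. For RAPID-I they subtract a nonnegative, trajectory-dependent term from the FISTA bound. For RAPID-II their bound also contains terms of unknown sign. Neither bound identifies the worst case.

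Two lines of earlier work bear on this question.

**(i) Tight bounds for APG.** A suitably inserted descent step is known to preserve the standard guarantee [3, 4]. Taylor, Hendrickx and Glineur [5] conjectured exact worst cases for FISTA, attained by a constrained linear function. Suh et al. [6] recently proved the exact value $2LR^2/(T^2+5T+2)$ for FISTA with rational momentum coefficients, and also the exact value for Nesterov's smooth method. These exact results concern fixed coefficients and do not cover a search.

**(ii) Perturbed momentum.** Sufficient conditions for acceleration to survive gradient errors are known for absolute errors [7] and relative errors [8, 9]. In the other direction, Nesterov's method can amplify a perturbation of its starting point exponentially [10], and it can diverge under sampled gradients [11]. Banman et al. [12] identify parametric resonance as a cause of divergence when the data distribution changes over time. We use the same mechanism. In our setting, however, the problem is fixed, the gradients are exact, and the perturbation is a descent step along a prescribed line.

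### 1.1 Our Contributions

The main contribution is a two-sided bound for RAPID-II. For $\lambda=L\lambda_\theta\le1$ and every $T$, its worst-case error lies between
$$c\,e^{c\lambda^2T}\,\frac{LR^2}{T^2}\qquad\text{and}\qquad 2e^{\lambda^2T}\,\frac{LR^2}{T^2},$$
where $c>0$ is an absolute constant (Theorems 2 and 3). To our knowledge, the upper bound is the first a priori guarantee for this algorithm. The lower bound shows that its exponent has the right order. It also refutes Theorem 2 of [2] as printed.

The second contribution is the construction behind the lower bound. Bounds on just two coordinates can cut the search short according to any prescribed timetable, without ever altering a gradient step (Proposition 1).

Third, we determine the worst case of RAPID-I up to a factor $1+(1+o(1))/(3T)$. The leading constant $2$ in its guarantee cannot be reduced for any $\lambda_\theta$ (Theorem 1).

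Section 2 states the algorithms, Section 3 constructs the examples, and Section 4 proves the bounds. Section 5 concludes.

## 2 Algorithms

We divide $f$ by $L$, so that $L=1$ and the search parameter is $\lambda\in(0,\infty]$. We absorb the indicator of $\mathcal X$ into $f_2$ and use the standard step size $1/L=1$.

Let $a_0=0$ and $a_t=\frac12\big(1+\sqrt{1+4a_{t-1}^2}\big)$. In the notation of [2], $a_t=1/\eta_{t-1}$. For $t\ge1$,
$$a_t^2-a_{t-1}^2=a_t,\qquad \tfrac12<a_t-a_{t-1}\le1,\qquad \tfrac{t+1}2\le a_t\le t,$$
and $a_t/t\to1/2$. Starting from $\mathbf y_0=\mathbf z_0=\mathbf v_0=\mathbf 0$, iteration $t$ has four steps.

- **Step 1.** Set $\mathbf x_t=\mathrm{prox}_{f_2}(\mathbf v_{t-1}-\nabla f_1(\mathbf v_{t-1}))$.
- **Step 2.** Set $\mathbf y_t=\theta_t\mathbf x_t$, where $\theta_t$ minimizes $f(\theta\mathbf x_t)+\frac1{2\lambda}\|\theta\mathbf x_t-\mathbf x_t\|^2$.
- **Step 3.** Set $\mathbf z_t=\mathbf y_{t-1}+a_t(\mathbf x_t-\mathbf y_{t-1})$ in RAPID-I, and $\mathbf z_t=\mathbf y_{t-1}+a_t(\mathbf y_t-\mathbf y_{t-1})$ in RAPID-II.
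- **Step 4.** Set $\mathbf v_t=(1-1/a_{t+1})\mathbf y_t+\mathbf z_t/a_{t+1}$.

The output is $\mathbf y_T$. Eliminating $\mathbf z_t$ gives Eqs. 4 and 5 of [2]. In particular, RAPID-II has
$$\mathbf v_t=\mathbf y_t+\beta_t(\mathbf y_t-\mathbf y_{t-1}),\qquad \beta_t=\frac{a_t-1}{a_{t+1}}\in[0,1],\qquad 1-\beta_t\le\frac4{t+2}.\tag{2}$$

If every $\theta_t=1$, both variants are FISTA. The theorems of [2] take $\lambda=1$, and its experiments take $\lambda=\infty$. Our results hold whether or not negative $\theta$ is allowed.

**Definition 1 (Worst case).** Let $\mathbf x^*\neq\mathbf 0$ be a minimizer, $R=\|\mathbf x^*\|$, and $\epsilon_t=f(\mathbf y_t)-f(\mathbf x^*)$. We write $W_T^{\rm I}(\lambda)$, $W_T^{\rm II}(\lambda)$ and $W_T^{\rm F}$ for the supremum of $\epsilon_T/R^2$ for RAPID-I, RAPID-II and FISTA, over all instances of (1) in all dimensions.

## 3 Examples

### 3.1 A Linear Program

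#### 3.1.1 Problem Settings

Append to any instance a coordinate constrained to equal $\delta>0$. Then $\theta=1$ is the only feasible scaling, and both variants reproduce FISTA. Letting $\delta\to0$ gives
$$W_T^{\rm I}(\lambda),\ W_T^{\rm II}(\lambda)\ \ge\ W_T^{\rm F}.\tag{3}$$
To bound $W_T^{\rm F}$ we use the example of [5]: minimize $-gx$ subject to $x\le1$, where $g>0$.

#### 3.1.2 Results

While the constraint is inactive, FISTA has $z_t=ga_t^2$ and $x_t=gB_t$, where $B_t=a_t^{-2}\sum_{j\le t}a_j^3$ is increasing. Choose $g=1/(2B_T)$. Then $x_T=1/2$ and $\epsilon_T=1/(4B_T)$. Since $2a_j^3=a_j^4-a_{j-1}^4+a_j^2$, we obtain
$$W_T^{\rm F}\ge\frac1{2a_T^2(1+S_T)},\qquad S_T=\frac1{a_T^4}\sum_{t=1}^Ta_t^2=\frac{4+o(1)}{3T}.\tag{4}$$
Also $S_T\le1$, because $\sum_{t\le T}a_t=a_T^2$.

### 3.2 Two Bound Constraints

#### 3.2.1 Problem Settings

We first describe a one-dimensional run in which the search may be skipped or stopped early.

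**Definition 2 (Truncated run).** Let $\phi:\mathbb R\to\mathbb R$ be convex with $1$-Lipschitz derivative and $\min\phi=\phi(1)=0$. Given $\theta_1,\dots,\theta_T\in(0,1]$, set $y_0=v_0=0$ and
$$x_t=v_{t-1}-\phi'(v_{t-1}),\qquad y_t=\theta_tx_t,\qquad v_t=y_t+\beta_t(y_t-y_{t-1}).\tag{5}$$
For finite $\lambda$, we call this a *$\lambda$-truncated run* if each $t$ satisfies either $\theta_t=1$ or $0<x_t-y_t<\lambda\phi'(y_t)$.

#### 3.2.2 Results

Every truncated run can be realized by the unmodified algorithm.

**Proposition 1.** For every $\lambda$-truncated run of length $T$, there is an instance in $\mathbb R^{T+4}$ with $f_2=0$, $R^2\le2$ and
$$\mathcal X=\{\mathbf w:\ w_1\le\kappa,\ w_2\ge\kappa\}\quad\text{for some }\kappa>0,$$
on which RAPID-II selects exactly $\theta_1,\dots,\theta_T$ and has $\epsilon_T\ge\phi(y_T)$. This holds for any search parameters $\lambda_t\in[\lambda,\infty]$ used at the iterations $t\le T$. If $\phi$ is a strongly convex quadratic, so is $f_1$.

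*Proof.* Let $\Lambda$ be diagonal with $T+1$ distinct entries in $(0,1)$. For small $\delta>0$, define on $\mathbb R^{T+2}$
$$F(p,\mathbf u)=\phi(p)+\tfrac12(\mathbf u-\delta\mathbf 1)^\top\Lambda(\mathbf u-\delta\mathbf 1),\qquad \mathbf x^*=(1,\delta\mathbf 1).$$
Run recursion (5) on $F$ with the prescribed $\theta_t$. The first coordinate follows the scalar run. The other coordinates of $\mathbf x_t$ are $\delta P_t(\Lambda)\mathbf 1$, where $P_0=0$, $P_1(s)=s$, $\theta_0=1$ and
$$P_{t+1}(s)=(1-s)\big[(1+\beta_t)\theta_tP_t(s)-\beta_t\theta_{t-1}P_{t-1}(s)\big]+s.$$
For $t\ge1$, $P_t$ has degree exactly $t$. A polynomial of degree at most $T$ is determined by its values at the entries of $\Lambda$. Hence $\mathbf x^*,\mathbf x_1,\dots,\mathbf x_T$ are linearly independent, and there are vectors $\mathbf b_1,\mathbf b_2$ with
$$\langle\mathbf b_1,\mathbf x_t\rangle=1,\quad\langle\mathbf b_2,\mathbf x_t\rangle=1/\theta_t\quad(1\le t\le T),\qquad \langle\mathbf b_1,\mathbf x^*\rangle=0,\quad\langle\mathbf b_2,\mathbf x^*\rangle=2.$$

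Impose the constraints $\langle\mathbf b_1,\mathbf x\rangle\le1\le\langle\mathbf b_2,\mathbf x\rangle$. The point $\mathbf x^*$ is feasible, so it remains optimal. Each $\mathbf x_t$ is feasible, so the projection in Step 1 leaves it unchanged. The feasible scalings of $\mathbf x_t$ form the interval $[\theta_t,1]$.

If $\theta_t=1$, the search has no choice. Otherwise $x_t>0$, and the derivative of the convex search objective at $\theta_t$ is
$$\langle\nabla F(\mathbf y_t),\mathbf x_t\rangle-\frac{1-\theta_t}{\lambda_t}\|\mathbf x_t\|^2\ \ge\ x_t\Big[\phi'(y_t)-\frac{x_t-y_t}\lambda\Big]-O(\delta^2).$$
For small $\delta$ this is positive at all such $t$, so $\theta_t$ is the unique minimizer. By induction, RAPID-II follows the prescribed run. Moreover $F(\mathbf y_T)\ge\phi(y_T)$ and $R^2=1+(T+1)\delta^2\le2$.

It remains to turn the constraints into coordinate bounds. Let $\mathbf B$ have rows $\mathbf b_1^\top,\mathbf b_2^\top$, let $\kappa=1/\|\mathbf B\|$, and put
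$$\mathbf U=\begin{pmatrix}\kappa\mathbf B\\(\mathbf I-\kappa^2\mathbf B^\top\mathbf B)^{1/2}\end{pmatrix},\qquad f_1(\mathbf w)=F(\mathbf U^\top\mathbf w)+\tfrac12\|\mathbf w-\mathbf U\mathbf U^\top\mathbf w\|^2.$$
Then $\mathbf U$ is an isometry, $\nabla f_1$ is $1$-Lipschitz, and $\nabla f_1(\mathbf U\mathbf x)=\mathbf U\nabla F(\mathbf x)$. Also $\mathbf U\mathbf x\in\mathcal X$ exactly when $\mathbf x$ satisfies the two constraints. So $\mathbf U$ carries the run above to the run on $(f_1,\mathcal X)$. ∎

The origin is infeasible in this instance, but that is inessential. One may instead take $\mathcal X=\mathbb R^{T+4}$ and $f_2(\mathbf w)=G[(w_1-\kappa)_++(\kappa-w_2)_+]$. The proximal map fixes every zero of $f_2$, and for large $G$ the $T$ searches return the same scalings.

## 4 Algorithm Analysis

Lemmas 1 and 2 give the upper bounds. Lemmas 3 and 4 supply the truncated run for the lower bound. Lemma 1 is a refinement of the usual proximal gradient inequality, of the kind used in tight analyses [5, 13].

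**Lemma 1 (Proximal gradient step).** Let $\mathbf x=\mathrm{prox}_{f_2}(\mathbf v-\nabla f_1(\mathbf v))$. There is $\mathbf g\in\partial f(\mathbf x)$ such that, for all $\mathbf w$,
$$2\big(f(\mathbf x)-f(\mathbf w)\big)\le\|\mathbf v-\mathbf w\|^2-\|\mathbf x-\mathbf w\|^2-\|\mathbf g\|^2.$$

*Proof.* We have $\mathbf v-\mathbf x-\nabla f_1(\mathbf v)\in\partial f_2(\mathbf x)$. Put $\mathbf e=\nabla f_1(\mathbf x)-\nabla f_1(\mathbf v)$ and $\mathbf g=\mathbf v-\mathbf x+\mathbf e\in\partial f(\mathbf x)$. Add the standard inequalities
$$\begin{aligned}
f_1(\mathbf x)-f_1(\mathbf v)&\le\langle\nabla f_1(\mathbf x),\mathbf x-\mathbf v\rangle-\tfrac12\|\mathbf e\|^2,\\
f_1(\mathbf v)-f_1(\mathbf w)&\le\langle\nabla f_1(\mathbf v),\mathbf v-\mathbf w\rangle,\\
f_2(\mathbf x)-f_2(\mathbf w)&\le\langle\mathbf v-\mathbf x-\nabla f_1(\mathbf v),\mathbf x-\mathbf w\rangle.
\end{aligned}$$
The right sides sum to $\langle\mathbf v-\mathbf x,\mathbf x-\mathbf w\rangle-\langle\mathbf e,\mathbf v-\mathbf x\rangle-\frac12\|\mathbf e\|^2$, which is half the stated bound. ∎

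**Lemma 2 (Search step).** Let $\mathbf y$ be obtained from this $\mathbf x$ by Step 2 with $\lambda<\infty$, and let $\rho(\lambda)=1+\frac{\lambda^2}{1+2\lambda}$. Then, for all $\mathbf w$,
$$2\big(f(\mathbf y)-f(\mathbf w)\big)\le\|\mathbf v-\mathbf w\|^2-\frac{\|\mathbf y-\mathbf w\|^2}{\rho(\lambda)}.$$

*Proof.* Let $u=\|\mathbf y-\mathbf x\|$. The point $\mathbf y$ minimizes the $1/\lambda$-strongly convex function $f+\|\cdot-\mathbf x\|^2/(2\lambda)$ over a convex set containing $\mathbf x$. Therefore
$$u^2/\lambda\le f(\mathbf x)-f(\mathbf y)\le\|\mathbf g\|u,$$
and in particular $\|\mathbf g\|\ge u/\lambda$. Since $2/\lambda+1/\lambda^2=1/(\rho-1)$, Lemma 1 gives
$$2\big(f(\mathbf y)-f(\mathbf w)\big)\le\|\mathbf v-\mathbf w\|^2-\|\mathbf x-\mathbf w\|^2-\frac{u^2}{\rho-1}.$$
By Cauchy–Schwarz, $\|\mathbf y-\mathbf w\|^2\le\rho\big(\|\mathbf x-\mathbf w\|^2+u^2/(\rho-1)\big)$. ∎

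For the lower bound, fix an integer $N$ and put
$$\omega=N^{-1/2},\qquad \mu=\frac{\omega^2}{1+\omega^2}\in[\omega^2/2,\ \omega^2].$$
We describe a scalar run by
$$q_t=y_t-1,\qquad d_t=q_t-q_{t-1},\qquad \zeta_t=d_t+i\omega q_t\in\mathbb C.$$
On the quadratic $\phi(y)=\mu(y-1)^2/2$, a truncated search raises the effective curvature. We will use this through the recursion
$$q_{t+1}=\frac{q_t+\beta_td_t}{1+(1+\sigma_t)\omega^2}.\tag{6}$$
Call the control $(\sigma_t)$ *admissible* if $0\le\sigma_t\le K\omega$, and $\sigma_t=0$ whenever $q_t+\beta_td_t\le0$. The constant $K$ is fixed in the next lemma.

**Lemma 3 (Resonance).** There are absolute constants $K,M,N_0\ge1$ such that the following hold for (6) whenever $s\ge N\ge N_0$ and $\zeta_s\ne0$.

(a) Every admissible control gives $|\zeta_s|/M\le|\zeta_t|\le M|\zeta_s|$ for $s\le t\le s+N$. Under the zero control, $|\zeta_t|$ is nonincreasing.

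(b) Some admissible control gives $|\zeta_{s+N}|\ge e^{30}|\zeta_s|$.

(c) Some admissible control gives $d_{s+N}=0$.

*Proof.* We choose $K$ first and then $N_0$, with $N_0\ge K^2$. Thus $\sigma_t\le1$, and the constants in $O(\cdot)$ below do not depend on $K$. Recursion (6) gives
$$(1-i\omega)\zeta_{t+1}=\beta_td_t+i\omega q_t-\sigma_t\omega^2q_{t+1}.$$
This proves the claim about the zero control.

Next, (6) implies $\omega|q_{t+1}|\le2|\zeta_t|$. Hence $d_{t+1}=\beta_td_t-(1+\sigma_t)\omega^2q_{t+1}$ satisfies $|d_{t+1}|\le5|\zeta_t|$. Also $1-\beta_t\le4\omega^2$ by (2). It follows that
$$\zeta_{t+1}=(1+i\omega)\zeta_t-\sigma_t\omega\,\mathrm{Im}\,\zeta_t+O(\omega^2|\zeta_t|).$$
For large $N_0$, the ratio $\zeta_{t+1}/\zeta_t$ is close to $1$. Write $\zeta_t=|\zeta_t|e^{i\psi_t}$, where $\psi_{t+1}-\psi_t$ is the principal argument of this ratio. Taking logarithms,
$$\ln|\zeta_{t+1}|-\ln|\zeta_t|=-\sigma_t\omega\sin\psi_t\cos\psi_t+O(\omega^2),\tag{7}$$
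$$\psi_{t+1}-\psi_t=\omega+\sigma_t\omega\sin^2\psi_t+O(\omega^2).\tag{8}$$
Since $N\omega^2=1$, summing (7) proves (a) with $\ln M=K+O(1)$.

Call $t$ *good* if $\psi_t\in[2\pi/3,5\pi/6]$ modulo $2\pi$. For large $N_0$, every increment in (8) lies in $[\omega/2,2\omega]$. During $s\le t<s+N$, the phase therefore crosses this window completely at least $1/(4\pi\omega)-2$ times. Each crossing contains at least $\pi/(12\omega)-1$ good indices. So every admissible control has at least $N/50$ good indices. At a good index,
$$-\sin\psi_t\cos\psi_t\ge\tfrac14,\qquad \sin^2\psi_t\ge\tfrac14,\qquad \omega(q_t+\beta_td_t)\ge(\tfrac12-\omega)|\zeta_t|>0.$$

For (b), set $\sigma_t=K\omega$ at good indices and $\sigma_t=0$ elsewhere. By (7), $\ln|\zeta_t|$ increases over the $N$ steps by at least $K/200-O(1)$. This exceeds $30$ for large $K$.

For (c), take $u\in[0,1]$. Set $\sigma_t=uK\omega$ when $q_t+\beta_td_t>0$, and $\sigma_t=0$ otherwise. The two branches of (6) agree when its numerator vanishes, so $\psi_{s+N}$ is continuous in $u$. By (8), the quantity $\psi_{s+N}-\psi_s-N\omega$ is $O(1)$ at $u=0$ and at least $K/200-O(1)$ at $u=1$. For large $K$ these values differ by more than $\pi$. Hence some $u$ gives $\cos\psi_{s+N}=0$. ∎

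Lemma 3 needs an initial oscillation to amplify. To lose no polynomial factor in $T$ during the early iterations, we produce it with a Huber function.

**Lemma 4 (Initial oscillation).** Let $N\ge10^4$, $m=T/N\ge2$ and $r=e^m/(\omega T)$. Let $\phi(y)=h(y-1)$, where
$$h(q)=\begin{cases}\mu q^2/2,&|q|\le r,\\ \mu r|q|-\mu r^2/2,&|q|>r.\end{cases}$$
There is an absolute constant $c_1>0$ such that run (5) with all $\theta_t=1$ satisfies
$$c_1e^{-11m}/T\le|\zeta_t|\le10/T\qquad\text{for }T/2\le t\le T.$$

*Proof.* This run is FISTA. Put $\hat z_t=z_t-1$, $\hat v_t=v_t-1$ and $\Phi_t=a_t^2h(q_t)+\hat z_t^2/2$. With $a=a_{t+1}$ and $g=h'(\hat v_t)$, the updates are
$$q_{t+1}=\hat v_t-g,\qquad\hat z_{t+1}=\hat z_t-ag,\qquad a^2\hat v_t=a_t^2q_t+a\hat z_t.$$
They give the identity
$$\begin{aligned}\Phi_t-\Phi_{t+1}={}&a^2\big[h(\hat v_t)-h(q_{t+1})-g^2/2\big]+a_t^2\big[h(q_t)-h(\hat v_t)-g(q_t-\hat v_t)\big]\\&+a\big[g\hat v_t-h(\hat v_t)\big].\end{aligned}\tag{9}$$
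Each bracket is nonnegative, so $\Phi_t\le\Phi_0=1/2$. Thus $|\hat z_t|\le1$. Since $q_t$ and $\hat v_t$ are convex combinations of the $\hat z_j$, they also lie in $[-1,1]$.

*Upper bound.* For $t\ge T/2$ we have $a_t\ge T/4$, so
$$h(q_t)\le8/T^2<e^{2m}/(4T^2)\le h(r).$$
Hence $|q_t|<r$ and $\omega^2q_t^2\le4h(q_t)\le32/T^2$. Also $|d_t|=|\hat z_t-q_{t-1}|/a_t\le8/T$. Therefore $|\zeta_t|^2\le96/T^2$.

*Energy at an early time.* Let $H_t=h(q_t)+d_t^2/2$ and $\tau=\max\{32,\lfloor Te^{-m}/16\rfloor\}$, so that $Te^{-m}/32\le\tau\le T/2$. We claim that
$$H_\tau\ge1/(64T^2).\tag{10}$$
If $|q_\tau|>1/4$, then $H_\tau\ge\frac\mu8\min\{\frac14,r\}$, and (10) follows from $\omega\ge1/T$ and $\omega r\ge1/T$. This covers the case $\tau=32$, because $|d_t|\le t\mu$ gives $|q_{32}+1|\le528\mu<1/2$.

Now suppose $\tau>32$ and $|q_\tau|\le1/4$. Then $\tau\omega r\le1/16$ and $\tau\omega^2\le me^{-m}/16\le1/16$. Since $|g|\le\mu r$ and $|q_t-\hat v_t|\le2/a$, the three brackets in (9) are at most $\mu^2r^2/2$, $2\mu/a^2$ and $\mu r^2/2$. Summing over $t<\tau$ gives
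$$\Phi_0-\Phi_\tau\le\tfrac12\tau^3\omega^4r^2+2\tau\omega^2+\tfrac12\tau^2\omega^2r^2<\tfrac14.$$
Using $\hat z_\tau=q_\tau+(a_\tau-1)d_\tau$, we get $\frac14\le\Phi_\tau\le\frac1{16}+2\tau^2H_\tau$. This proves (10).

*Energy at later times.* Convexity and $\mu$-smoothness of $h$ give
$$h(q_{t+1})\ge h(\hat v_t)-g^2,\qquad h(\hat v_t)\ge h(q_t)+g\beta_td_t-\mu\beta_t^2d_t^2/2,$$
as well as $g^2\le2h'(q_t)^2+2\mu^2d_t^2\le4\mu H_t$. Since $d_{t+1}=\beta_td_t-g$,
$$H_{t+1}\ge h(q_t)+(1-\mu)\beta_t^2\frac{d_t^2}2-\frac{g^2}2\ge\Big(1-\frac8{t+2}-3\mu\Big)H_t.$$
For $t\ge32$, the last factor is at least $\exp(-16/(t+2)-6\mu)$. So for $\tau\le t\le T$,
$$H_t\ge(\tau/T)^{16}e^{-6m}H_\tau\ge32^{-16}e^{-22m}H_\tau.$$
The lower bound follows from (10) and $|\zeta_t|^2\ge2H_t$. ∎

In the remaining proofs we write
$$\mathbf w_t=(1-1/a_t)\mathbf y_{t-1}+\mathbf x^*/a_t,\qquad D_t=\|\mathbf z_t-\mathbf x^*\|.$$
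For both variants, $a_t\|\mathbf v_{t-1}-\mathbf w_t\|=D_{t-1}$. With the convention $a_0^2\epsilon_0=0$, convexity gives
$$\Delta_t:=a_t^2\epsilon_t-a_{t-1}^2\epsilon_{t-1}\le a_t^2\big(f(\mathbf y_t)-f(\mathbf w_t)\big).\tag{11}$$

**Theorem 1 (RAPID-I).** For every $T\ge1$ and $\lambda\in(0,\infty]$,
$$\frac1{2a_T^2(1+S_T)}\le W_T^{\rm F}\le W_T^{\rm I}(\lambda)\le\frac1{2a_T^2(1+1/T)}.$$
The ratio of the outer terms is $1+(1+o(1))/(3T)$. In particular, $T^2W_T^{\rm I}(\lambda)\to2$ uniformly in $\lambda$.

*Proof.* The first two inequalities are (4) and (3). For the third, note that $a_t\|\mathbf x_t-\mathbf w_t\|=D_t$ and $f(\mathbf y_t)\le f(\mathbf x_t)$. Let $\gamma=a_t\|\mathbf g\|$, with $\mathbf g$ from Lemma 1. Combining (11) with Lemma 1, and separately with the subgradient inequality, gives
$$2\Delta_t\le D_{t-1}^2-D_t^2-\gamma^2,\qquad \Delta_t\le\gamma D_t.$$
Put $\delta_t=(D_{t-1}-D_t)_+$. Use the first inequality if $\gamma\ge\delta_t$, and the second otherwise. In both cases,
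$$2\Delta_t\le D_{t-1}^2-D_t^2-\delta_t^2.$$
Summing gives $2a_T^2\epsilon_T\le R^2-D_T^2-\sum_t\delta_t^2$. Since $D_T+\sum_t\delta_t\ge R$, Cauchy–Schwarz shows that the subtracted terms total at least $R^2/(T+1)$. ∎

**Theorem 2 (RAPID-II, upper bound).** If iteration $t$ uses a finite search parameter $\lambda_t$, then
$$\epsilon_T\le\frac{2R^2}{(T+1)^2}\prod_{t=1}^{T-1}\Big(1+\frac{\lambda_t^2}{1+2\lambda_t}\Big).$$
In particular, $W_T^{\rm II}(\lambda)\le2T^{-2}e^{\lambda^2T}$.

*Proof.* Here $a_t\|\mathbf y_t-\mathbf w_t\|=D_t$. Let $\Phi_t=a_t^2\epsilon_t+D_t^2/2$. Lemma 2 and (11) give
$$a_t^2\epsilon_t+\frac{D_t^2}{2\rho(\lambda_t)}\le\Phi_{t-1}.$$
Hence $\Phi_t\le\rho(\lambda_t)\Phi_{t-1}$ and $a_T^2\epsilon_T\le\Phi_{T-1}$. Finally, $\Phi_0=R^2/2$ and $a_T\ge(T+1)/2$. ∎

**Theorem 3 (RAPID-II, lower bound).** There are absolute constants $c,C>0$ such that, for every $T\ge1$ and $\lambda\in(0,\infty]$, with $\bar\lambda=\min\{\lambda,1\}$,
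$$W_T^{\rm II}(\lambda)\ge\frac c{T^2}\exp\big(c\bar\lambda^2T\big).$$
The same bound holds for varying search parameters $\lambda_t\ge\bar\lambda$. If $\bar\lambda^2T\ge C\ln(T+1)$, the instance can be taken to be a strongly convex quadratic in $\mathbb R^{T+4}$ with two bound constraints.

*Proof.* Let $N=\lceil\max\{N_0,4K^2,10^4\}/\bar\lambda^2\rceil$. Then $K\omega<\bar\lambda$, and $m=T/N$ is within an absolute constant factor of $\bar\lambda^2T$. Let $m_0$ be a sufficiently large absolute constant. If $m\le m_0$, the bound follows from (3) and (4). Assume now that $m>m_0$.

*The run.* Take $\phi$ from Lemma 4, and put
$$k=\lfloor m/2\rfloor,\qquad s=T-kN\ge T/2\ge N,\qquad Z=\frac{e^m}{2M^2T}.$$
Use $\theta_t=1$ up to time $s$. By Lemma 4, $0<|\zeta_s|\le10/T\le Z$. Continue with recursion (6) for $k$ blocks of $N$ steps, choosing the controls as follows.

- In each of the first $k-1$ blocks, use Lemma 3(b) if the block starts with $|\zeta|\le Z$. Otherwise use the zero control.
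- In the last block, use Lemma 3(c).

By Lemma 3(a) and induction, every block starts with $|\zeta|\le MZ$. Hence
$$|\zeta_t|\le M^2Z=\omega r/2\qquad(s\le t\le T).\tag{12}$$

*The run is truncated.* By (12), $|q_{t+1}|\le|q_t+\beta_td_t|\le r$ for $s\le t<T$. So $\phi$ is quadratic at the relevant points, and
$$x_{t+1}=1+\frac{q_t+\beta_td_t}{1+\omega^2},\qquad x_{t+1}-y_{t+1}=\sigma_t\mu q_{t+1}=\sigma_t\phi'(y_{t+1}).$$
If $\sigma_t=0$, set $\theta_{t+1}=1$. If $\sigma_t>0$, admissibility gives $q_{t+1}>0$. Then $\theta_{t+1}=y_{t+1}/x_{t+1}\in(0,1)$ and $0<x_{t+1}-y_{t+1}<\bar\lambda\phi'(y_{t+1})$. The run is therefore $\bar\lambda$-truncated.

*The final error.* Lemma 3(a), (b) and induction give
$$|\zeta_{s+jN}|\ge\min\{e^{30j}|\zeta_s|,\ Z/M\}\qquad(0\le j\le k-1).$$
By Lemma 4, $e^{30(k-1)}|\zeta_s|\ge c_1e^{4m-60}/T\ge Z/M$. After the last block we thus have $|\zeta_T|\ge Z/M^2$ and $d_T=0$. Consequently,
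$$\phi(y_T)=\frac{\mu q_T^2}2\ge\frac{|\zeta_T|^2}4\ge\frac{e^{2m}}{16M^8T^2}.\tag{13}$$
Proposition 1 turns this run into the required instance.

For large $C$, the final hypothesis gives $m>\max\{m_0,\ln T\}$, so $r\ge1$. The first $s$ steps stay within distance $1$ of the minimizer. The whole run then lies in the quadratic part of $\phi$, and we may replace $\phi$ by $\mu(y-1)^2/2$. ∎

**Corollary 1.** The following hold for RAPID-II.

(a) If $\lambda$ is chosen as a function of $T$, then $W_T^{\rm II}(\lambda)=O(T^{-2})$ if and only if $\lambda=O(T^{-1/2})$.

(b) The schedule $\lambda_t=t^{-p}$ gives error $O(R^2/T^2)$ if $p>1/2$. If $0\le p<1/2$, its worst-case error is $R^2\exp(\Theta(T^{1-2p}))$.

(c) Theorem 2 of [2], with $\mathbf z_0$ equal to the starting point, is false as printed.

*Proof.* Parts (a) and (b) follow from Theorems 2 and 3, using $\bar\lambda=T^{-p}$ in (b).

For (c), the printed statement is that, for $\lambda=1$,
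$$\epsilon_T\le\frac2{(T+1)^2}\Big[R^2-\sum_{t=1}^T\big(a_t^2\|\mathbf x_t-\mathbf y_t\|^2+\xi_t\big)\Big],\tag{14}$$
where $\xi_t=\|\mathbf w_t-\mathbf x_t\|^2-\|\mathbf w_t-\mathbf y_t\|^2$. Since $\xi_t\ge-2\|\mathbf x_t-\mathbf y_t\|\|\mathbf y_t-\mathbf w_t\|$, each summand is at least $-\|\mathbf y_t-\mathbf w_t\|^2/a_t^2$.

Evaluate (14) on the scalar run from Theorem 3. The summands vanish for $t\le s$. For $t>s$, (12) and $a_t\ge T/4\ge1/\omega$ give
$$|y_t-w_t|=|d_t+q_{t-1}/a_t|\le\omega r=e^m/T.$$
The right side of (14) is thus at most $2T^{-2}(1+16e^{2m}T^{-3})$. For large $T$, this is strictly less than the lower bound in (13). By continuity, the violation persists in the instance of Proposition 1 for small $\delta$. ∎

The slip in [2] is in the last displayed line of that proof, where $\xi_{t+1}$ is moved inside a bracket multiplied by $\eta_t^2$.

## 5 Conclusion

A radial search does not improve the worst case of FISTA in either variant of RAPID. In RAPID-I it changes the worst case by at most a factor $1+O(1/T)$. In RAPID-II it costs a factor $\exp(\Theta(L^2\lambda_\theta^2T))$ for $\lambda_\theta\le1/L$. The accelerated rate survives exactly when $L\lambda_\theta=O(T^{-1/2})$, and a square-summable schedule restores it without knowledge of $T$.

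These bounds concern the returned iterate over the whole class (1). The hard instances depend on $T$, and we have not optimized the constant in the exponent. They also use constraints or a hinge penalty. Whether the same lower bound holds for unconstrained smooth objectives or for the LASSO is not settled here.
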